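\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\texttt{CoopLSVI}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\fR}{\mathfrak R}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{A Short Regret Proof for Cooperative Multi-Agent Reinforcement Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that explore copies of one linear MDP can match the regret of a centralized learner while rarely pooling their data. Dubey and Pentland showed this for the algorithm \alg. In this paper, we give a short, self-contained proof of their bound, with explicit constants and for every communication threshold. The cost of delayed communication follows from one determinant inequality, applied once within epochs and once across them. The confidence bound follows from Hoeffding's lemma on one grid. The proof uses no split into good and bad epochs, no comparison with a virtual centralized learner, and no self-normalized inequality for vector martingales.
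\end{abstract}

\section{Introduction}
In parallel reinforcement learning, $M$ agents each play $T$ episodes of length $H$ and occasionally share what they have seen. For linear MDPs of dimension $d$, \citet{DP} proposed \alg, in which a threshold $S$ governs how often sharing occurs. Their main result (Theorem~1 there) bounds the group regret, with probability $1-\alpha$, by
\begin{equation}\label{eq:target}
\tO\Big(dH^2\big(dM\sqrt S+\sqrt{dMT}\big)\sqrt{\log(1/\alpha)}\Big).
\end{equation}

Their proof joins two analyses. The statistical one uses a self-normalized martingale inequality, a covering-number lemma, two weight bounds, and an implicit choice of the confidence radius. The communication one introduces a virtual learner who sees all data, sorts epochs by whether that learner's determinant doubles, and treats the two kinds separately. This suggests a question: \emph{how much of this machinery does the bound need?}

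\textbf{Contributions}. We prove \eqref{eq:target} for the same algorithm from Hoeffding's lemma and elementary linear algebra. The whole proof is Appendix~\ref{app:main}.

The main simplification concerns communication. Suppose that a block of $n$ samples has total confidence width $b$ and raises the log-determinant of the covariance by $g$. Then
\[
b^2\le g\,(n+b^2),
\]
however large $g$ is. Applied to one agent's samples, this bounds the total width of each epoch by $K=M(1+\sqrt{2S})$. Applied to whole epochs, it shows that the total width $W$ of the run satisfies $W^2\le G(MT+KW)$, where $G=d\log(1+MT)$. Solving this quadratic gives both terms of \eqref{eq:target} at once.

On the statistical side, we round the value function and the direction of the regression error to a common grid, so that only scalar sums have to concentrate. The ridge objective supplies the size of the grid. It also shows that very large radii are valid deterministically, which removes the implicit choice of radius.

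\section{Related Work}
\textbf{Cooperative Learning in Linear MDPs}. The closest work is \citet{DP}, from which we take the algorithm and the union bound over the last synchronization time. Later papers reach the same leading rate with other algorithms: \citet{Min} with asynchronous communication, \citet{Hsu} with randomized exploration, and \citet{Liang} without sharing trajectories. We know of no later paper that shortens the proof of \eqref{eq:target}.

\textbf{Optimistic Value Iteration}. The optimism induction, the regret recursion, and the description of value estimates by $O(d^2)$ parameters are due to \citet{Jin}; see \citet{FR} for an exposition. \citet{Jin} rely on the self-normalized inequality of \citet{APS}. Using a scalar exponential inequality on a net instead is the least-squares method of \citet{RVR}, which \citet{WSY} applied to value iteration.

\textbf{Distributed and Batched Bandits}. The synchronization rule and the split into good and bad epochs originate with \citet{WHCW}. \citet{Han} bound sums of stale widths for fixed batches by comparing eigenvalues. The inequality $\det(I+X)\ge1+\operatorname{tr}X$ underlies the matrix potential lemmas of \citet{RYZ} and \citet{GM}, which require each increment to have normalized trace at most one. Our Lemma~\ref{lem:block} drops that requirement, and this is why epochs need no sorting.

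\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $\|y\|$ for the Euclidean norm, and $\|y\|_A=\sqrt{y^\top Ay}$. Logarithms are natural, and $\tO$ hides logarithmic factors. For $\alpha\in(0,1)$ we put
\[
\iota_t=\log(2dHMt/\alpha),\qquad G=d\log(1+MT).
\]

\section{Regret of \alg\ in Parallel MDPs}
\subsection{The Parallel Model}
The agents share a measurable state space $\cS$ and a finite action set $\cA$. Until Section~\ref{sec:hetero}, they also share the rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\bbP_h$, $h\in[H]$. We write $z=(x,a)$ and $\bbP_hf(z)=\int f\,d\bbP_h(\cdot\mid z)$.

At step $h$ of episode $t$, agent $m$ visits $z^t_{m,h}=(x^t_{m,h},a^t_{m,h})$. We order the transitions lexicographically by $(t,m,h)$. Given the past, $x^t_{m,h+1}$ has law $\bbP_h(\cdot\mid z^t_{m,h})$. Initial states may depend arbitrarily on the past. Let $V^\pi_h,Q^\pi_h$ be the value functions of a policy $\pi$, and $V^\star_h,Q^\star_h$ the optimal ones. If agent $m$ follows $\pi^t_m$ in episode $t$, the group regret is
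\[
\fR(T)=\sum_{t=1}^T\sum_{m=1}^M\big(V^\star_1-V_1^{\pi^t_m}\big)(x^t_{m,1}).
\]

\begin{definition}[Linear MDP, \citealp{Jin}]\label{def:linear}
The MDP is linear in a known map $\phi:\cS\times\cA\to\bbR^d$ if $r_h(z)=\phi(z)^\top\theta_h$ and $\bbP_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot)$ for a vector $\theta_h$ and a vector $\mu_h$ of signed measures. Here $\|\phi(z)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$.\footnote{The last condition is customarily written $\|\mu_h(\cS)\|\le\sqrt d$. We state it in the form that both \citet{Jin} and \citet{DP} use in their proofs.}
\end{definition}

\subsection{The Algorithm}
We recall \alg, with regularizer $\lambda=1$. Let $s_t<t$ be the last episode after which the agents synchronized, or $0$ if there is none. In episode $t$, agent $m$ holds the trajectories indexed by $\cU=\cU(t,m,s_t)$, where
\[
\cU(t,m,s)=\{(\tau,n):\tau\in[s],\ n\in[M]\}\cup\{(\tau,m):s<\tau<t\}.
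\]
With $h$ fixed and $i=(\tau,n)$, write $z_i=z^\tau_{n,h}$, $\phi_i=\phi(z_i)$, $x_i'=x^\tau_{n,h+1}$, and $r_i$ for the observed reward. Starting from $V^t_{m,H+1}=0$, the agent computes, for $h=H,\dots,1$,
\begin{gather*}
\Lambda^t_{m,h}=I+\sum_{i\in\cU}\phi_i\phi_i^\top,\qquad
w^t_{m,h}=(\Lambda^t_{m,h})^{-1}\sum_{i\in\cU}\phi_i\big(r_i+V^t_{m,h+1}(x_i')\big),\\
Q^t_{m,h}(z)=\min\Big\{\phi(z)^\top w^t_{m,h}+\beta_t\|\phi(z)\|_{(\Lambda^t_{m,h})^{-1}},\,H-h+1\Big\},\qquad
V^t_{m,h}(x)=\max_aQ^t_{m,h}(x,a).
\end{gather*}
Its policy $\pi^t_m$ is greedy for these $Q$-values. Put $\phi^t_{m,h}=\phi(z^t_{m,h})$, and let
$\Sigma^s_h=I+\sum_{\tau\le s}\sum_n\phi^\tau_{n,h}(\phi^\tau_{n,h})^\top$ be the pooled covariance. All agents synchronize after episode $t$ if, for some $m$ and $h$,
\begin{equation}\label{eq:trigger}
(t-s_t)\,\log\frac{\det\big(\Lambda^t_{m,h}+\phi^t_{m,h}(\phi^t_{m,h})^\top\big)}{\det\Sigma^{s_t}_h}>S.
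\end{equation}
The synchronizations cut $[T]$ into intervals, which we call \emph{epochs}.

\subsection{Homogeneous Agents}
\begin{lemma}[Number of Synchronizations]\label{lem:comm}
For $S>0$, the agents synchronize at most $\sqrt{HGT/S}$ times.
\end{lemma}

We now state the main theorem.

\begin{theorem}[Homogeneous Regret]\label{thm:main}
Run \alg\ on a linear MDP with any threshold $S\ge0$ and any deterministic radii $\beta_t\ge15\,dH\sqrt{\iota_t}$. Let $\beta=\max_{t\le T}\beta_t$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\fR(T)\le3H\beta\Big(\sqrt{GMT}+GM\big(1+\sqrt{2S}\big)\Big).
\end{equation}
\end{theorem}

\begin{remark}[Recovering the Original Bound]
For $\beta=O(dH\sqrt{\iota_T})$, \eqref{eq:main} gives \eqref{eq:target} whenever $S\ge1$ or $T\ge dM$. Some such condition is implicit in \eqref{eq:target}: at $T=1$ all agents act without data, so the regret can be $M$ even if $S=0$. For $T\ge dM$, the choice $S=T/(dM)$ gives regret $\tO(d^{3/2}H^2\sqrt{MT})$ with at most $d\sqrt{HM\log(1+MT)}$ synchronizations.
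\end{remark}

\begin{remark}[The Confidence Radius]\label{rem:radius}
\citet{DP} prove their theorem with the radius $c\,dH\sqrt{\log(2dMHT/\alpha)}$ (their Lemma~5), which Theorem~\ref{thm:main} covers. Their statement prints $O(H\sqrt{d\log(tMH)})$ instead. That radius does not depend on $\alpha$, and Appendix~\ref{app:radius} shows that the statement fails for it. Their appendix also restates the first term of \eqref{eq:target} as $d^{3/2}H^2M\sqrt S$, after losing a factor of $d$ in the bound on a log-determinant. As a supplement, Appendix~\ref{app:radius} proves that the printed radius and this restated bound are both valid up to logarithmic factors, one of which involves $|\cA|$. Theorem~\ref{thm:main} does not rely on that appendix.
\end{remark}

\subsection{Heterogeneous Agents}\label{sec:hetero}
The proof carries over to the two heterogeneous parallel models of \citet{DP}. Agent $m$ now has its own $r_{m,h}$ and $\bbP_{m,h}$, and its regret is measured in its own MDP.

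\begin{theorem}[Small Heterogeneity]\label{thm:small}
Let each agent's MDP be linear in $\phi$. Suppose that at every $(h,z)$, the rewards of any two agents differ by at most $\xi$, and their transition laws by at most $\xi$ in total variation. If $\beta_t\ge15\,dH\sqrt{\iota_t}+H\xi\sqrt{Mt}$, then \eqref{eq:main} holds with probability at least $1-\alpha$.
\end{theorem}

In the second model, agent $m$ has a known context $\kappa(m)\in\bbR^k$ and features $\widetilde\phi(m,z)=(\phi(z),\kappa(m))$. Its MDP satisfies Definition~\ref{def:linear} in dimension $d+k$, with parameters $\theta_h,\mu_h$ common to all agents. Let $\chi$ be the rank of the Gram matrix of the contexts. In the algorithm, a sample collected by agent $n$ has feature $\widetilde\phi(n,z_i)$, and agent $m$ forms $Q^t_{m,h}$ from $\widetilde\phi(m,\cdot)$.

\begin{theorem}[Large Heterogeneity]\label{thm:large}
In this model, if $\beta_t\ge15(d+k)H\sqrt{\log(2(d+k)HMt/\alpha)}$, then \eqref{eq:main} holds with probability at least $1-\alpha$, with $(d+\chi)\log(1+MT)$ in place of $G$.
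\end{theorem}

\begin{remark}[Regression Targets]
These results give the rates in Theorems~2 and~3 of \citet{DP}. For the latter we have changed one detail of the algorithm. Our agent $m$ uses its own value function in every target, whereas theirs uses a value $V(n,\cdot)$ attached to the agent $n$ who collected the sample. The weight $\theta_h+\int V(n,\cdot)\,d\mu_h$ then varies between samples, and the regression need not be well specified. We make no claim about that version.
\end{remark}

\section{Conclusion}
The regret bound for \alg\ rests on a scalar tail bound and a determinant inequality for blocks of arbitrary size. The second is deterministic, so it applies to any learner with the same covariance updates and synchronization rule. We have not treated the joint-action model that \citet{DP} also study, which has a different algorithm and notion of regret.

\appendix
\section{Proofs for Parallel MDPs}
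We will use that $\log\det\Sigma^T_h\le G$, since each eigenvalue of $\Sigma^T_h$ is at most $1+MT$.

\subsection{Proof of Lemma~\ref{lem:comm}}
Let epoch $j$ have length $t_j$, and let $\sum_h\log\det\Sigma_h$ grow by $g_j$ during it. The matrix in the numerator of \eqref{eq:trigger} is dominated by $\Sigma^t_h$, so each epoch that ends in a synchronization has $t_jg_j\ge S$. If there are $J$ such epochs, Cauchy--Schwarz gives $J\sqrt S\le\sum_j\sqrt{t_jg_j}\le\sqrt{THG}$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Homogeneous Agents)}\label{app:main}
Hoeffding's lemma \citep{Hoeffding} states that a centered random variable $\varepsilon$ confined to an interval of length $c$ has $\mathbb Ee^{\eta\varepsilon}\le e^{\eta^2c^2/8}$ for all real $\eta$. Take finitely many martingale differences $\varepsilon_i$, each conditionally confined to such an interval, and predictable weights $\gamma_i$. For $\rho>0$, the lemma gives $\mathbb E\exp\sum_i(8\rho\gamma_i\varepsilon_i/c-8\rho^2\gamma_i^2)\le1$. By Markov's inequality,
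\begin{equation}\label{eq:tail}
\Pr\Big[\sum_i\gamma_i\varepsilon_i>\rho c\Big(1+\sum_i\gamma_i^2\Big)\Big]\le e^{-8\rho^2}.
\end{equation}
This is the only concentration inequality in the proof. We first apply it on a grid.

\begin{lemma}[Rounding]\label{lem:round}
Fix $h$ and a nonrandom set $\cU$ of at most $N$ episode--agent pairs. Put
\[
\Lambda=I+\sum_{i\in\cU}\phi_i\phi_i^\top,\qquad
Z(v,f)=\sum_{i\in\cU}(v^\top\phi_i)\big(f(x_i')-\bbP_hf(z_i)\big).
\]
Let $R\ge1$ and $D\ge d$. Let $f_p$, $p\in[-R,R]^D$, be nonrandom functions on $\cS$ with values in an interval of length $c$, such that $\|f_p-f_q\|_\infty\le\|p-q\|_1$. Outside an event of probability at most $(2RDN+1)^{D+d}e^{-8\rho^2}$,
\[
Z(v,f_p)\le(5\rho+1)c+2\qquad\text{for all $p$ and all $v$ with $\|v\|_\Lambda\le1$.}
\]
\end{lemma}
\begin{proof}
Consider the points $(\bar v,\bar p)\in[-R,R]^{d+D}$ whose coordinates are multiples of $1/(DN)$. Apply \eqref{eq:tail} to $Z(\bar v,f_{\bar p})$ at each of them, with weights $\bar\gamma_i=\bar v^\top\phi_i$, and take a union bound.

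Given $(v,p)$, put $\gamma_i=v^\top\phi_i$, so that $\|v\|^2+\sum_i\gamma_i^2\le1$. Round $(v,p)$ toward zero to a grid point. Then $|\gamma_i-\bar\gamma_i|\le1/N$ and $\|f_p-f_{\bar p}\|_\infty\le1/N$. In particular, $\sum_i\bar\gamma_i^2\le(1+N^{-1/2})^2\le4$. Therefore
\[
Z(v,f_p)=Z(\bar v,f_{\bar p})+Z(v-\bar v,f_{\bar p})+Z(v,f_p-f_{\bar p})\le5\rho c+c+2.\qedhere
\]
\end{proof}

\begin{lemma}[Confidence and Optimism]\label{lem:conf}
With probability at least $1-\alpha/2$, for all $t,m,h,z$,
\[
\big|\phi(z)^\top w^t_{m,h}-(r_h+\bbP_hV^t_{m,h+1})(z)\big|\le\beta_t\|\phi(z)\|_{(\Lambda^t_{m,h})^{-1}}
\qquad\text{and}\qquad V^t_{m,h}\ge V^\star_h.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: the event.} For episode $t$, put $N=Mt$, $R=H\sqrt{N+d}$ and $L=2dHN/\alpha=e^{\iota_t}$. For each $m,h$ and $0\le s<t$, apply Lemma~\ref{lem:round} to the set $\cU(t,m,s)$ and the functions
\begin{equation}\label{eq:family}
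f_{w,B}(x)=\max_a\big(w^\top\phi(x,a)+\|B\phi(x,a)\|\big)\quad\text{clipped to }[0,H-h],
\end{equation}
where $w\in\bbR^d$ and $B\in\bbR^{d\times d}$ have entries in $[-R,R]$. Take $D=d^2+d$, $c=H$ and $\rho=2d\sqrt{\iota_t}$. Since $2RDN+1\le L^3$ and $D+d\le3d^2$, each application fails with probability at most $L^{9d^2-32d^2}\le L^{-3}$. Episode $t$ needs $MHt\le L$ applications, and $L^{-2}\le\alpha/(4t^2)$. Summing over $t$, all of them succeed with probability at least $1-\alpha/2$. Assume that they do.

\textbf{Step 2: the induction.} Fix $t,m$ and omit them from the notation. We prove both claims, together with $\|w_h\|\le R$, by downward induction on $h$. The function $V=V_{h+1}$ takes values in $[0,H-h]$, by optimism at step $h+1$ or because $V_{H+1}=0$. Put $w_V=\theta_h+\int V\,d\mu_h$ and $u=w_h-w_V$. Then $\phi^\top w_V=r_h+\bbP_hV$ and $\|w_V\|\le H\sqrt d$.

The targets $y_i=r_i+V(x_i')$ and the numbers $\phi_i^\top w_V$ lie in $[0,H]$. So the ridge objective
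\[
F(w)=\|w\|^2+\sum_{i\in\cU}(y_i-\phi_i^\top w)^2=F(w_h)+\|w-w_h\|^2_{\Lambda_h}
\]
is at most $R^2$ both at $w=0$ and at $w=w_V$. This gives $\|w_h\|\le R$ and $\|u\|_{\Lambda_h}\le R$.

We claim that $\|u\|_{\Lambda_h}\le\beta_t$. By the last bound, we may assume $\beta_t<R$ and $u\ne0$. Then $V$ belongs to the family \eqref{eq:family}, with $w=w_{h+1}$ and $B=\beta_t\Lambda_{h+1}^{-1/2}$, or with zero parameters if $h=H$. The definition of $w_h$ gives
\[
\Lambda_hu=\sum_{i\in\cU}\phi_i\big(V(x_i')-\bbP_hV(z_i)\big)-w_V.
\]
Take the inner product with $v=u/\|u\|_{\Lambda_h}$, and use Step 1 with $s=s_t$. As $\iota_t\ge\log2$,
\begin{equation}\label{eq:error}
\|u\|_{\Lambda_h}=Z(v,V)-v^\top w_V\le10\,dH\sqrt{\iota_t}+H+2+H\sqrt d\le15\,dH\sqrt{\iota_t}\le\beta_t.
\end{equation}
Cauchy--Schwarz now gives the confidence bound. That bound implies $Q_h\ge\min\{r_h+\bbP_hV,\,H-h+1\}\ge Q^\star_h$, and so $V_h\ge V^\star_h$.
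\end{proof}

It remains to sum the widths $\sigma^t_{m,h}=\|\phi^t_{m,h}\|_{(\Lambda^t_{m,h})^{-1}}\le1$. This part is deterministic.

\begin{lemma}[Block Potential]\label{lem:block}
Let $A_0\succ0$ and $A_j=A_{j-1}+\sum_{y\in Y_j}yy^\top$ for $j\in[J]$, where $Y_j$ is a list of $n_j\ge1$ vectors. If $0\le b_j\le\sum_{y\in Y_j}\|y\|_{A_{j-1}^{-1}}$ for each $j$, then
\[
\Big(\sum_jb_j\Big)^2\le\log\frac{\det A_J}{\det A_0}\cdot\sum_j\big(n_j+b_j^2\big).
\]
\end{lemma}
\begin{proof}
Let $g_j=\log(\det A_j/\det A_{j-1})$. For $X\succeq0$, expanding the product of eigenvalues shows that $\det(I+X)\ge1+\operatorname{tr}X$. Hence
\[
e^{g_j}\ge1+\sum_{y\in Y_j}\|y\|^2_{A_{j-1}^{-1}}\ge1+\frac{b_j^2}{n_j},
\qquad\text{so}\qquad g_j\ge1-e^{-g_j}\ge\frac{b_j^2}{n_j+b_j^2}.
\]
Sum $b_j\le\sqrt{g_j(n_j+b_j^2)}$ over $j$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Total Width]\label{lem:width}
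Let $K=M(1+\sqrt{2S})$. For each $h$, the sum $W=\sum_{t,m}\sigma^t_{m,h}$ is at most $\sqrt{GMT}+GK$.
\end{lemma}
\begin{proof}
Consider one agent in an epoch of $n+1$ episodes. If $n\ge1$, then \eqref{eq:trigger} failed after the $n$th episode, so the agent's first $n$ samples raised its log-determinant by at most $S/n$. By Lemma~\ref{lem:block}, with one sample per block, their widths sum to at most $\sqrt{(S/n)\cdot2n}=\sqrt{2S}$. The last sample adds at most $1$. Thus the total width $b_j$ of all agents in epoch $j$ is at most $K$.

Now apply Lemma~\ref{lem:block} to the pooled covariances, with one epoch per block. Its hypothesis holds because $\Lambda^t_{m,h}\succeq\Sigma^{s_t}_h$. We obtain
\[
W^2\le G\Big(MT+\sum_jb_j^2\Big)\le GMT+GKW,
\]
and hence $W\le\sqrt{GMT}+GK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions $\Delta^t_{m,h}=\max\{V^t_{m,h}-V_h^{\pi^t_m},0\}$ take values in $[0,H]$ and are determined before episode $t$. So
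\[
\varepsilon^t_{m,h}=\bbP_h\Delta^t_{m,h+1}(z^t_{m,h})-\Delta^t_{m,h+1}(x^t_{m,h+1})
\]
are martingale differences. Apply \eqref{eq:tail} with $c=H$, weights $(MTH)^{-1/2}$ and $8\rho^2=\log(2/\alpha)$. With probability at least $1-\alpha/2$,
\[
\sum_{t,m,h}\varepsilon^t_{m,h}\le\sqrt{H^3MT\log(2/\alpha)/2}\le H\beta\sqrt{GMT}.
\]
On the event of Lemma~\ref{lem:conf}, we have $V^t_{m,h}\ge V^\star_h\ge V_h^{\pi^t_m}$. Since $\pi^t_m$ is greedy,
\[
\Delta^t_{m,h}(x^t_{m,h})=\big(Q^t_{m,h}-Q_h^{\pi^t_m}\big)(z^t_{m,h})
\le2\beta\sigma^t_{m,h}+\varepsilon^t_{m,h}+\Delta^t_{m,h+1}(x^t_{m,h+1}).
\]
On both events, summing over $h,m,t$ and applying Lemma~\ref{lem:width} gives
\[
\fR(T)\le\sum_{t,m}\Delta^t_{m,1}(x^t_{m,1})\le2H\beta\big(\sqrt{GMT}+GK\big)+H\beta\sqrt{GMT},
\]
which implies \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small} (Small Heterogeneity)}
In $Z$, center each $f(x_i')$ with the kernel of the agent who collected sample $i$. Lemma~\ref{lem:round} is unaffected. In Lemma~\ref{lem:conf}, define $w_V$ from agent $m$'s own MDP. Both $y_i$ and $\phi_i^\top w_V$ still lie in $[0,H]$. Their difference is now the centered term plus a bias $e_i$ with $|e_i|\le\xi+(H-h)\xi\le H\xi$. Thus \eqref{eq:error} gains the term $\sum_i(v^\top\phi_i)e_i\le H\xi\sqrt{Mt}$, which the larger radius covers. The remaining steps apply within each agent's own MDP. \qed

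\subsection{Proof of Theorem~\ref{thm:large} (Large Heterogeneity)}
Center $Z$ as in the preceding proof, and use $\widetilde\phi(m,\cdot)$ in \eqref{eq:family} for agent $m$. The single vector $w_V=\theta_h+\int V\,d\mu_h$ satisfies $\widetilde\phi(n,\cdot)^\top w_V=r_{n,h}+\bbP_{n,h}V$ for every $n$. So there is no bias, and Lemma~\ref{lem:conf} holds in dimension $d+k$. All features lie in a subspace of dimension $d+\chi$, so $\log\det\Sigma^T_h\le(d+\chi)\log(1+MT)$. The rest of Appendix~\ref{app:main} applies with this value of $G$. \qed

\section{Smaller Confidence Radii}\label{app:radius}
This appendix supports Remark~\ref{rem:radius} and is not used elsewhere.

\textbf{The radius must depend on $\alpha$}. This effect is familiar from bandits \citep{AMS}. Take $M=S=1$ and $H=2$, and start every episode at a state $x_0$. There, action $1$ pays $0$ and leads to $x_+$ with probability $3/4$, and otherwise to $x_-$. Action $2$ pays $1/2$ and leads to $x_-$. Both actions pay $1$ at $x_+$ and $0$ at $x_-$. Give $(x_0,1)$, $(x_0,2)$, $x_+$ and $x_-$ the four standard basis vectors as features.

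Let $\beta_t>0$ be nondecreasing with $\beta_T=O(\sqrt{\log T})$. Choose $n=O(\log T)$ with $2\beta_T/\sqrt n<\min\{1/2,\beta_1\}$. With probability at least $4^{-n}$, none of the first $n$ uses of action $1$ leads to $x_+$. After $n$ such uses, its $Q$-value is at most $2\beta_T/\sqrt n$. The $Q$-value of action $2$ is always at least $\min\{1/2,\beta_1\}$, so action $1$ is not used again. Hence $\fR(T)\ge(T-n)/4$ with probability at least $4^{-n}=T^{-O(1)}$. For large $T$, this contradicts \eqref{eq:target} at $\alpha=4^{-n}/2$.

\textbf{Order $H\sqrt d$ suffices up to logarithms}. We chain \citep{Dudley} along random projections of the bonus. We use the following bound of \citet{Ach}. If $\Gamma\in\bbR^{q\times d}$ has independent entries uniform on $\{\pm q^{-1/2}\}$, then for $y\in\bbR^d$ and $0<\delta<1$,
\begin{equation}\label{eq:jl}
\Pr\Big[\big|\|\Gamma y\|-\|y\|\big|>\delta\|y\|\Big]\le2e^{-q\delta^2/12}.
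\end{equation}

\begin{proposition}
There is an absolute constant $C$ such that the conclusion of Theorem~\ref{thm:main} also holds for deterministic radii
\[
\beta_t\ge CH\log(2d)\sqrt{d\,\iota_t\log(2Mt|\cA|)}.
\]
With equality here and $S\ge1$, the regret is $\tO\big(H^2(d^{3/2}M\sqrt S+d\sqrt{MT})\sqrt{\log(2|\cA|)\log(1/\alpha)}\big)$.
\end{proposition}
\begin{proof}
We repeat the induction in Lemma~\ref{lem:conf} with the stronger claim $\|u\|_{\Lambda_h}\le\beta_t/2$. We may now assume $\beta_t<2R$. Put $\ell=\log(2N|\cA|)$. By the identity in \eqref{eq:error}, it suffices to show that $Z(v,V)=O(H\log(2d)\sqrt{d\iota_t\ell})$. This is trivial for $h=H$. Otherwise $V=f_{w,B}$ with $w=w_{h+1}$ and $B=\beta_t\Lambda_{h+1}^{-1/2}$, and the claim at step $h+1$ gives
\begin{equation}\label{eq:half}
w^\top\phi(z)\ge-\tfrac12\|B\phi(z)\|\qquad\text{for all }z.
\end{equation}
The measure $\nu=\sum_{i\in\cU}\big(\mathrm{Dirac}(x_i')+\bbP_h(\cdot\mid z_i)\big)$ has mass at most $2N$, and $|Z(v,f)|\le\int|f|\,d\nu$.

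\textbf{Step 1: approximation.} Let $J=\lceil\log_2d\rceil$ and $\delta_j=5\sqrt{\ell/2^j}$, and allow rectangular matrices in \eqref{eq:family}. For $0\le j<J$, we find a matrix $\Gamma$ as above, with $2^j$ rows, such that $U_j=f_{w,\Gamma B}$ satisfies
\begin{equation}\label{eq:approx}
|U_j-V|\le4H\delta_j\quad\text{outside a set of $\nu$-measure at most }1.
\end{equation}
If $\delta_j>1/4$, any $\Gamma$ works. Otherwise, call a state $x$ bad if the event in \eqref{eq:jl}, with $\delta=\delta_j$, occurs for $y=B\phi(x,a)$ and some $a$. The bad states have expected $\nu$-measure at most $2N|\cA|\cdot2e^{-2\ell}\le1$, so we fix $\Gamma$ for which their measure is at most $1$. Consider an action at any other state. If $\|B\phi\|\le4H$, its bonus changes by at most $4H\delta_j$. If $\|B\phi\|>4H$, then by \eqref{eq:half} both its old and new values exceed $H$ and are clipped to the same number. This proves \eqref{eq:approx}, which also holds for $U_{-1}=0$ and $U_J=V$.

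\textbf{Step 2: chaining.} For $0\le j\le J$, let $\psi_j$ be $U_j-U_{j-1}$ clipped to $[-10H\delta_j,10H\delta_j]$. Since $4(\delta_j+\delta_{j-1})\le10\delta_j$, clipping acts only on a set of $\nu$-measure at most $2$. Hence $Z(v,U_j-U_{j-1})\le Z(v,\psi_j)+2H$.

After padding with zero rows, $\psi_j$ belongs to a nonrandom family: the differences of two functions \eqref{eq:family} with $2^j\times d$ matrices, clipped to this interval. The family has $D=2d(2^j+1)$ parameters, each of absolute value at most $2R\sqrt d$. Apply Lemma~\ref{lem:round} to it with $c=20H\delta_j$ and $\rho=C'\sqrt{2^jd\iota_t}$. For a large absolute constant $C'$, the failure probability is at most $L^{-4}$. As $J+1\le L$, the union bound over $t,m,h,s,j$ again costs at most $\alpha/2$. On the remaining event, $Z(v,\psi_j)\le(5\rho+1)c+2=O(H\sqrt{d\iota_t\ell})$ at every level. Summing over the $J+1=O(\log(2d))$ levels gives the required bound on $Z(v,V)$. The rest of Appendix~\ref{app:main} is unchanged.
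\end{proof}

\end{document}
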